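# Escape Risk in Lyapunov-Based Deep Neural Network Control of Stochastic Systems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akbari, Nino, Patil, and Dixon state that their Lyapunov-based deep neural network (Lb-DNN) controller keeps the error of a stochastic nonlinear system in a fixed ball for all future time, with probability at least $1-\vartheta$. This statement is false, so it has no proof at full strength. In a scalar example that meets all of its hypotheses, $\vartheta$ is arbitrarily small and the probability is zero. This paper gives a short proof of a corrected theorem for the same controller, gain condition, and ball. Once two constants are corrected, the risk on a finite horizon is at most $\vartheta$ plus a term linear in the horizon. When $\vartheta<1$, a second bound gives risk $\vartheta$ on exponentially long horizons if the noise is small, and on the infinite horizon if a power of the noise intensity has a sufficiently small integral.

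**Index Terms.** Stochastic systems, adaptive control, deep neural networks, Lyapunov methods, exit probabilities.

## I. Introduction

A neural network approximates an unknown model only on a compact set, and noise can push the state out of that set. A guarantee for a neural adaptive controller must therefore bound the risk of escape. The work in [1] addresses this problem for systems whose noise does not vanish at zero tracking error.

To see the difficulty, consider a Lyapunov function whose generator satisfies
$$
\mathcal LV\le -cV+b \quad\text{while } V\le m. \tag{1}
$$
From (1), [1, Lemma 1 and Thm. 1] conclude that $V$ stays below a level $\lambda\le m$ at all times after $t$, except with probability
$$
\vartheta\triangleq\frac{V_0}{m}+\frac{V_0\exp(-ct)}{\lambda}+\frac{b}{c\lambda}, \tag{2}
$$
where $V_0$ is the initial value. Two obstacles stand in the way.

- *The infinite horizon.* The appendix of [1] uses ${\rm P}(\sup_{s\ge0}V\ge m)\le V_0/m$. This holds for nonnegative supermartingales, but (1) allows $V$ to drift upward near zero. The failure is in the statement as well as the proof (Proposition 1).
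- *The constants.* The values of $b$ and $c$ printed in [1] do not give (1). Either one can invalidate the conclusion even without noise (Remark 3).

The underlying phenomenon is well known. Persistent unbounded noise forces escape from bounded sets, as recalled in [2, Remark 1], and a different infinite-horizon safety claim was refuted in [3]. Finite-horizon bounds under (1) go back to Kushner [4, Ch. III]. They were developed into barrier certificates in [5] and [6], with time-dependent versions in [7]. Guarantees over exponentially long times have been obtained for contracting systems [8] and, through moments of stochastic convolutions, for travelling waves [9]. No earlier correction of [1] is known to the author.

The contributions are as follows.

1. A counterexample shows that [1, Thm. 1] is false, with either the printed or the corrected constants.
2. With corrected constants and no further assumption on the noise, the risk on a finite interval $[t,T]$ is at most $\vartheta+bt/m+b(T-t)/\lambda$. The proof is one generator estimate and one stopping argument.
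3. For $\vartheta<1$, a second stopping argument gives a bound that vanishes with the noise. Under an explicit integral condition on the noise, it yields the infinite-horizon conclusion of [1] with the corrected constants.

The controller and the idea of the generator estimate come from [1]; the estimate is shortened here by treating the three networks together. The first stopping argument is Kushner's, with a weight chosen so that escape and convergence are handled at once. The second is the standard moment method for stochastic convolutions. Neither needs the Markov property, a partition of the time axis, or the feasibility and set-inclusion arguments of [1].

## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|A\|_F=\|{\rm vec}(A)\|$. Write $a\wedge a'=\min\{a,a'\}$ and $a^+=\max\{a,0\}$. The index $\ell$ ranges over $\{1,2,3\}$. For a network $\Phi(\kappa,\theta)$ with input $\kappa$ and weights $\theta$, $\Phi'$ is the Jacobian in $\theta$. A supremum up to $T=\infty$ is taken over finite times.

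## III. Dynamics and Control Objective

The setting of this section and the next is that of [1]. The plant is
$$
{\rm d}x=\big(f(x)+g_1(x)u\big){\rm d}t+g_2(x)\Sigma(t)\,{\rm d}\omega, \tag{3}
$$
where $x\in\mathbb R^n$, $f$ and $g_2$ are continuous, and $\omega$ is a standard Wiener process. The matrix $\Sigma$ is measurable with $\|\Sigma(t)\|\le\overline\Sigma$. The choice $\overline\Sigma=\sup_t\|\Sigma(t)\|_F$ made in [1] is admissible. The tracking error is $e\triangleq x-x_d$.

**Assumption 1.** The matrix $g_1$ is bounded and has full row rank. The reference $x_d$ is $\mathcal C^2$, $\dot x_d$ is bounded, and $\|x_d\|\le\overline{x_d}$. For a continuous matrix $\Psi=\Psi(e,x_d)$,
$$
{\rm vec}(g_2(x))=\Psi e+{\rm vec}(g_2(x_d)),\qquad \|g_2(x_d)\|_F\le\overline g. \tag{4}
$$

## IV. Control Design

### A. Deep Neural Network Architecture

Three networks $\Phi_\ell$, with inputs $\kappa_1=\kappa_2=x$ and $\kappa_3=(x,x_d)$, approximate
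$$
f_1\triangleq f,\qquad f_2\triangleq\overline\Sigma^2\|\Psi\|_F^2,\qquad f_3\triangleq\overline\Sigma^2\,\Psi^\top{\rm vec}(g_2(x_d)).
$$
Fix $\chi>0$.

**Assumption 2.** There are weights $\theta_\ell^*$ with $\|\theta_\ell^*\|\le\overline\theta_\ell$, where $\overline\theta_\ell>0$, such that $\|f_\ell-\Phi_\ell(\kappa_\ell,\theta_\ell^*)\|\le\overline\varepsilon_\ell$ whenever $\|e\|\le\chi$.

In [1], $f_2$ is treated as a function of $x$ alone. If it also depends on $x_d$, it may be replaced by its maximum over $\|x_d\|\le\overline{x_d}$ at fixed $x$, since only $f_2\ge\overline\Sigma^2\|\Psi\|_F^2$ is used below.

### B. Adaptive Update Law

Let $\hat\theta_\ell$ be the weight estimates, with $\|\hat\theta_\ell(0)\|\le\overline\theta_\ell$, and let $\tilde\theta_\ell\triangleq\theta_\ell^*-\hat\theta_\ell$. A hat on $\Phi_\ell$ or $\Phi_\ell'$ means evaluation at $(\kappa_\ell,\hat\theta_\ell)$. With
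$$
r_1\triangleq e,\qquad r_2\triangleq\tfrac12\|e\|^2,\qquad r_3\triangleq e,
$$
the three update laws of [1] take the common form
$$
\dot{\hat\theta}_\ell={\rm proj}\big(\gamma_\ell\widehat\Phi_\ell'^{\top}r_\ell-\gamma_\ell\sigma_\ell\hat\theta_\ell\big),\qquad\gamma_\ell,\sigma_\ell>0. \tag{5}
$$
Here ${\rm proj}$ is the locally Lipschitz operator of [10, Thm. 1]. It keeps $\|\hat\theta_\ell\|$ at most $\overline\theta_\ell$ plus a freely chosen positive margin, and it satisfies
$$
\tilde\theta_\ell^\top{\rm proj}(y)\ge\tilde\theta_\ell^\top y. \tag{6}
$$
As in [1], let $\Delta_\ell$ bound the Taylor remainder $\|\Phi_\ell(\kappa_\ell,\theta_\ell^*)-\widehat\Phi_\ell-\widehat\Phi_\ell'\tilde\theta_\ell\|$ for such estimates and $\|e\|\le\chi$. Then
$$
\|f_\ell-\widehat\Phi_\ell-\widehat\Phi_\ell'\tilde\theta_\ell\|\le d_\ell\triangleq\Delta_\ell+\overline\varepsilon_\ell\quad\text{whenever }\|e\|\le\chi. \tag{7}
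$$

### C. Controller and Closed-Loop Error System

The input
$$
u=g_1^\top(g_1g_1^\top)^{-1}\big(\dot x_d-k_ee-\widehat\Phi_1-\tfrac12e\widehat\Phi_2-\widehat\Phi_3\big) \tag{8}
$$
gives
$$
{\rm d}e=\big(f-k_ee-\widehat\Phi_1-\tfrac12e\widehat\Phi_2-\widehat\Phi_3\big){\rm d}t+g_2\Sigma\,{\rm d}\omega. \tag{9}
$$
Let $z\triangleq(e,\tilde\theta_1,\tilde\theta_2,\tilde\theta_3)$, with $z(0)$ deterministic. A solution is any continuous adapted process that satisfies (5) and (9) at least until $\|z\|$ reaches $\chi$. Existence is assumed, as in [1]. Uniqueness is not needed.

## V. Stability Analysis

Let
$$
V\triangleq\tfrac12\|e\|^2+\sum_\ell\frac{\|\tilde\theta_\ell\|^2}{2\gamma_\ell},\qquad
\alpha_1\triangleq\tfrac12\min_\ell\{1,\gamma_\ell^{-1}\},\qquad m\triangleq\alpha_1\chi^2,
$$
so that $V\ge\alpha_1\|z\|^2$. The gain condition of [1] is
$$
k_e>\tfrac12+\tfrac12d_2, \tag{10}
$$
and the corrected constants are
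$$
\begin{aligned}
b&\triangleq\tfrac12(d_1+d_3)^2+\tfrac12\overline\Sigma^2\overline g^2+\tfrac12\sum_\ell\sigma_\ell\overline\theta_\ell^2,\\
c&\triangleq\min\{2k_e-1-d_2,\ \gamma_1\sigma_1,\ \gamma_2\sigma_2,\ \gamma_3\sigma_3\}.
\end{aligned} \tag{11}
$$

**Definition 1.** Fix $t\ge0$ and $0<\lambda\le m$. For $T\in[t,\infty]$, the *escape risk* is
$$
\mathcal R(T)\triangleq1-{\rm P}\Big(\sup_{0\le s\le T}V(s)<m\ \text{ and }\sup_{t\le s\le T}V(s)<\lambda\Big).
$$

The next lemma replaces [1, Lemma 1].

**Lemma 1.** *Let $b,c>0$, and let $V\ge0$ be any continuous adapted process with deterministic initial value $V_0$. Suppose that, up to $\tau_m\triangleq\inf\{s:V(s)\ge m\}$,*
$$
{\rm d}V=a\,{\rm d}s+h\,{\rm d}\omega,\qquad a\le-cV+b,\qquad\|h\|^2\le2\nu(s)V,
$$
*where $\nu\ge0$ is deterministic, measurable, and bounded. Let $\vartheta$ be given by (2).*

*(i) For $t\le T<\infty$,*
$$
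\mathcal R(T)\le\vartheta+\frac{bt}{m}+\frac{b(T-t)}{\lambda}. \tag{12}
$$

*(ii) If $\vartheta<1$, then for $t\le T\le\infty$ and every real $q\ge1$,*
$$
\mathcal R(T)\le2c\int_0^T\Big(\frac{q\,\nu(s)}{\nu_0}\Big)^q{\rm d}s,\qquad
\nu_0\triangleq\frac{c(1-\vartheta)^2\lambda^2}{2(V_0+\lambda)}. \tag{13}
$$

*Proof:* Given in the Appendix. ∎

For the closed loop, define the noise intensity
$$
\nu(s)\triangleq\|\Sigma(s)\|^2\max_{\|x\|\le\chi+\overline{x_d}}\|g_2(x)\|^2 .
$$

**Theorem 1.** *Consider (3) with the update laws (5) and the controller (8). Let Assumptions 1 and 2 and the gain condition (10) hold, and let $b,c$ be given by (11). For $0<\lambda\le m$ and $0\le t\le T\le\infty$, every solution satisfies*
$$
{\rm P}\Big(\sup_{0\le s\le T}\|z(s)\|<\chi\ \text{ and }\sup_{t\le s\le T}\|z(s)\|<\sqrt{\lambda/\alpha_1}\Big)\ge1-\mathcal R(T), \tag{14}
$$
*where $\mathcal R(T)$ obeys (12) if $T<\infty$, and obeys (13) for every $q\ge1$ if $\vartheta<1$.*

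*Proof:* Inequality (14) follows from $V\ge\alpha_1\|z\|^2$, so it remains to check the hypotheses of Lemma 1. If $V_0\ge m$, then $\vartheta\ge1$ and there is nothing to prove. Otherwise $\|e\|\le\chi$ up to $\tau_m$. On that interval, Itô's formula gives ${\rm d}V=a\,{\rm d}s+h\,{\rm d}\omega$ with $h=e^\top g_2\Sigma$ and
$$
a=-k_e\|e\|^2+e^\top f+\tfrac12\|g_2\Sigma\|_F^2-\sum_\ell\big(r_\ell^\top\widehat\Phi_\ell+\gamma_\ell^{-1}\tilde\theta_\ell^\top\dot{\hat\theta}_\ell\big).
$$
In particular, $\|h\|^2\le\nu\|e\|^2\le2\nu V$.

Using $\|g_2\Sigma\|_F\le\overline\Sigma\|g_2\|_F$ and expanding the square of (4) gives
$$
e^\top f+\tfrac12\|g_2\Sigma\|_F^2\le\sum_\ell r_\ell^\top f_\ell+\tfrac12\overline\Sigma^2\overline g^2 .
$$
By (5) and (6), $\gamma_\ell^{-1}\tilde\theta_\ell^\top\dot{\hat\theta}_\ell\ge r_\ell^\top\widehat\Phi_\ell'\tilde\theta_\ell-\sigma_\ell\tilde\theta_\ell^\top\hat\theta_\ell$. After substitution, each $r_\ell$ multiplies the residual in (7), so
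$$
a\le-k_e\|e\|^2+\tfrac12\overline\Sigma^2\overline g^2+(d_1+d_3)\|e\|+\tfrac12d_2\|e\|^2+\sum_\ell\sigma_\ell\tilde\theta_\ell^\top\hat\theta_\ell .
$$
Now $2(d_1+d_3)\|e\|\le\|e\|^2+(d_1+d_3)^2$. Also $2\tilde\theta_\ell^\top\hat\theta_\ell\le\overline\theta_\ell^2-\|\tilde\theta_\ell\|^2$, because $\tilde\theta_\ell+\hat\theta_\ell=\theta_\ell^*$. Therefore
$$
a\le-\tfrac12(2k_e-1-d_2)\|e\|^2-\tfrac12\sum_\ell\sigma_\ell\|\tilde\theta_\ell\|^2+b\le-cV+b,
$$
and $c>0$ by (10). ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\vartheta<1$.*

*(i) If $2c\int_0^\infty(q\nu/\nu_0)^q\,{\rm d}s\le\vartheta$ for some $q\ge1$, then*
$$
{\rm P}\Big(\sup_{t\le s<\infty}\|z(s)\|<\sqrt{\lambda/\alpha_1}\Big)\ge1-\vartheta. \tag{15}
$$

*(ii) If $\nu\le\overline\nu$ for a constant $0<\overline\nu\le\nu_0/3$, then $\mathcal R(T)\le\vartheta$ whenever*
$$
t\le T\le\frac{\vartheta}{2c}\exp\Big(\frac{\nu_0}{3\overline\nu}\Big).
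$$

*Proof:* For (i), take $T=\infty$ in (13). For (ii), take $q=\nu_0/(3\overline\nu)$, so that (13) gives $\mathcal R(T)\le2cT\,3^{-q}\le2cT\exp(-q)$. ∎

**Remark 1.** On the event in (14), the network inputs stay in the approximation domain throughout $[0,T]$. The state and the weight estimates are bounded there. So is $u$, if the right inverse of $g_1$ is locally bounded.

## VI. Counterexamples

Let $\alpha_2\triangleq\max_\ell\{1,\gamma_\ell^{-1}\}$. In place of (11), [1] prints
$$
\begin{aligned}
b_0&=\tfrac12(\Delta_1+\Delta_3)^2+\tfrac12\|\Sigma\Sigma^\top\|_\infty\overline g^2+\tfrac12\sum_\ell\sigma_\ell\overline\theta_\ell^2,\\
c_0&=\alpha_1^{-1}\min\{k_e-\tfrac12-\tfrac12d_2,\ \sigma_1,\ \sigma_2\}.
\end{aligned}
$$
With $(b,c)=(b_0,c_0)$, [1, Thm. 1] asserts (15) under (10) and
$$
\chi^2\ge\frac{\alpha_2}{\alpha_1}\Big(\frac{\alpha_2}{\alpha_1}+1\Big)\frac bc,\qquad
\alpha_2\|z(0)\|^2\le\frac{\alpha_1}{\alpha_2}\chi^2-\frac bc,\qquad
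\frac bc\le\lambda\le m. \tag{16}
$$

**Proposition 1.** *For every $\chi\ge3$ there is a scalar closed loop with the following properties. It satisfies Assumptions 1 and 2, (10), and (16), and it has $\vartheta\le2/\chi^2$, for both the printed and the corrected constants. Nevertheless, for every $t\ge0$ and every finite $R$,*
$$
{\rm P}\Big(\sup_{t\le s<\infty}\|z(s)\|<R\Big)=0 .
$$

*Proof:* Take ${\rm d}x=u\,{\rm d}t+{\rm d}\omega$ and $x_d=0$, so that $f=0$, $g_1=g_2=\Sigma=1$, and $\Psi=0$. Use $\tanh$ networks of any size. Every $f_\ell$ vanishes, so $\theta_\ell^*=0$ represents it exactly. Choose
$$
\gamma_\ell=\sigma_\ell=\overline g=\overline\Sigma=1,\quad k_e=2,\quad\overline\varepsilon_\ell=\tfrac18,\quad z(0)=0,\quad\lambda=m=\tfrac12\chi^2 .
$$
The networks are smooth, so $\Delta_\ell=\frac18$ is valid once $\overline\theta_\ell\le\frac13$ and the projection margins are small enough. The coefficients are locally Lipschitz, and the weights and network outputs are bounded. Hence the closed loop has a unique global solution.

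Here $\alpha_1=\frac12$, $\alpha_2=1$, $c=1$, and $c_0=2$. Both $b$ and $b_0$ are at most $\frac18+\frac12+\frac16<1$. Thus (10) and (16) hold, and $\vartheta=b/(cm)\le2/\chi^2$, for either pair of constants.

While $\|z\|<R$, the drift in (9) is bounded in absolute value by a constant $K$. On the event in question, integrating (9) over unit intervals therefore gives
$$
|\omega(t+j+1)-\omega(t+j)|\le2R+K\qquad\text{for all }j=0,1,2,\dots \tag{17}
$$
These increments are independent standard normal variables, so (17) has probability zero. ∎

For $\chi=100$, the asserted probability is at least $0.9998$ and the true probability is $0$. Some restriction on the horizon or on the noise is therefore unavoidable.

**Remark 2.** The horizon in Corollary 1(ii) has the right order, up to the constant in the exponent. In the example above, set $\Sigma=\sqrt{\overline\nu}\le1$ and leave all other constants unchanged. The argument for (17) gives $1-\mathcal R(T)\le(1-p)^{\lfloor T-t\rfloor}$, where
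$$
p={\rm P}\big(|\omega(1)|>(2\chi+K)/\sqrt{\overline\nu}\big)\ge\exp(-C/\overline\nu)
$$
and $C$ does not depend on $\overline\nu$. Escape is thus nearly certain once $T-t$ is a large multiple of $\exp(C/\overline\nu)$.

**Remark 3.** Neither $c_0$ nor $b_0$ can be kept, even in the finite-horizon bound (12). Modify the example by taking $\Sigma=\overline\Sigma=0$, $\gamma_1=5$, $\chi=10$, $\lambda=10^{-3}$, and $t=T=1$. Then $m=10$, $c_0=10$, and $\sqrt{\lambda/\alpha_1}=0.1$. Let $\overline\theta_\ell$, the margins, and $\Delta_\ell$ tend to zero. The network outputs then tend to zero uniformly, and $b_0\to0$.

- Take $f=0$, $\overline\varepsilon_\ell=0$, $e(0)=1$, and $\tilde\theta_\ell(0)=0$, so that $b=b_0$. With $c_0$ in place of $c$, the right side of (12) tends to $0.05+500\exp(-10)<0.08$. However, $e(1)\to\exp(-2)>0.1$.
- Take $f=1$, $\overline\varepsilon_1=1$, and $z(0)=0$. With $b_0$ in place of $b$, the right side of (12) tends to $0$ for either value of $c$. However, $e(1)\to\frac12(1-\exp(-2))>0.1$.

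In both cases, (10) and (16) eventually hold for the constants used, and the true risk is $1$.

## VII. Conclusion

The infinite-horizon theorem of [1] is false as stated, already for a scalar integrator with constant noise. With the constants (11), the same controller satisfies the finite-horizon bound (12). When $\vartheta<1$, the risk $\vartheta$ itself is valid on exponentially long horizons for small noise, and on the infinite horizon under the integral condition of Corollary 1(i).

## Appendix

### Proof of Lemma 1

*Part (i).* Assume $\vartheta<1$, since otherwise (12) is trivial. Define
$$
w(s)\triangleq\max\Big\{\frac1m,\ \frac{\exp(-c(t-s)^+)}{\lambda}\Big\},\qquad\tau\triangleq\inf\{s:w(s)V(s)\ge1\}.
$$
The weight $w$ is Lipschitz, with $\dot w\le cw$ almost everywhere, and $w(0)V_0\le\vartheta<1$. Since $w\ge1/m$ everywhere and $w=1/\lambda$ on $[t,\infty)$, it follows that $\tau\le\tau_m$ and $\mathcal R(T)\le{\rm P}(\tau\le T)$.

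Up to $\tau$, the drift of $wV$ is $\dot wV+wa\le bw$. Its martingale part has the bounded integrand $wh$, and so has mean zero. Hence
$$
\begin{aligned}
{\rm P}(\tau\le T)&\le{\rm E}\big[(wV)(\tau\wedge T)\big]\le w(0)V_0+b\int_0^Tw\,{\rm d}s\\
&\le\frac{V_0}{m}+\frac{V_0\exp(-ct)}{\lambda}+b\Big(\frac tm+\frac1{c\lambda}+\frac{T-t}{\lambda}\Big),
\end{aligned}
$$
which is (12).

*Part (ii).* Set $h=0$ after $\tau_m$, and let $Y$ solve ${\rm d}Y=-cY\,{\rm d}s+h\,{\rm d}\omega$ with $Y(0)=0$. Up to $\tau_m$, the difference $V-Y$ is absolutely continuous, with derivative at most $-c(V-Y)+b$. Therefore
$$
V(s)\le V_0\exp(-cs)+b/c+Y(s),\qquad s\le\tau_m. \tag{18}
$$

Fix $0<\delta<(1-\vartheta)\lambda$, and now let $\tau\triangleq\inf\{s:|Y(s)|\ge\delta\}$. From (2) and $\lambda\le m$,
$$
V_0+b/c\le\vartheta m,\qquad V_0\exp(-ct)+b/c\le\vartheta\lambda .
$$
By (18), $V\le\vartheta m+\delta<m$ up to $\tau\wedge\tau_m$, so $V$ does not reach $m$ at or before $\tau$. Likewise, $V\le\vartheta\lambda+\delta<\lambda$ for $t\le s\le\tau$, and $V\le V_0+\lambda$ for $s\le\tau$. In particular, $\mathcal R(T)\le{\rm P}(\tau\le T,\ \tau<\infty)$.

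Put $A(s)\triangleq2q(V_0+\lambda)\nu(s)/c$. The function $|y|^{2q}$ is $\mathcal C^2$ for $q\ge1$. Up to $\tau$, the drift of $|Y|^{2q}$ is
$$
-2cq|Y|^{2q}+q(2q-1)|Y|^{2q-2}\|h\|^2\le2cq|Y|^{2q-2}(A-Y^2)\le2cA^q .
$$
The last step is the tangent-line inequality $qy^{q-1}(A-y)\le A^q-y^q$ at $y=Y^2$. The martingale part again has a bounded integrand, so for finite $T$,
$$
\delta^{2q}\,{\rm P}(\tau\le T)\le{\rm E}\big[|Y(\tau\wedge T)|^{2q}\big]\le2c\int_0^TA^q\,{\rm d}s .
$$
Letting $T\to\infty$ gives the same bound for ${\rm P}(\tau<\infty)$. Finally, letting $\delta\uparrow(1-\vartheta)\lambda$ gives (13). ∎

## References

[1] S. Akbari, C. F. Nino, O. S. Patil, and W. E. Dixon, "Lyapunov-based deep neural networks for adaptive control of stochastic nonlinear systems," arXiv:2412.21095, 2024.

[2] R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," in *Robotics: Science and Systems*, 2023.

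[3] O. So, A. Clark, and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430, 2023.

[4] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[5] J. Steinhardt and R. Tedrake, "Finite-time regional verification of stochastic nonlinear systems," in *Robotics: Science and Systems*, 2011.

[6] C. Santoyo, M. Dutreix, and S. Coogan, "A barrier function approach to finite-time stochastic system verification and control," arXiv:1909.05109, 2019.

[7] B. Xue, "A new framework for bounding reachability probabilities of continuous-time stochastic systems," arXiv:2312.15843, 2023.

[8] Z. Liu, L. Ma, H. Yu, and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[9] C. Hamster and H. J. Hupkes, "Stability of travelling waves on exponentially long timescales in stochastic reaction-diffusion equations," arXiv:2003.02044, 2020.

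[10] Z. Cai, M. S. de Queiroz, and D. M. Dawson, "A sufficiently smooth projection operator," *IEEE Trans. Autom. Control*, vol. 51, no. 1, pp. 135–139, 2006.
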